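# Limits of Weighted Switching and of Variable Elimination in the Fourier Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue, Ermon, Le Bras, Gomes and Selman (2016) proposed sparse Fourier messages for probabilistic inference, and supported the proposal with a weighted version of Håstad's switching lemma. We show how far the lemma and the algorithm can be improved.

For products of $[0,1]$-valued factors of bounded width, we determine the worst-case probability that a random restriction still needs decision tree depth $t$ for uniform approximation. Our bounds agree up to a factor $C^t$, with $C$ absolute, for every width, precision, restriction rate and gap, including gap zero. Disjoint soft parity checks give the lower bound.

We then consider ferromagnetic Ising models whose couplings and fields are at least a positive constant. On every graph, for every elimination order and every rule for discarding coefficients, messages of size $M$ give an error in $\ln Z$ at least proportional to the number of vertices that must be deleted to reach treewidth $O(\log M)$. On graphs of bounded degree a converse holds, with different constants.

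## 1. Introduction

Exact inference in a graphical model manipulates tables whose size is exponential in the treewidth. Many approximate methods therefore replace these tables with smaller objects. Xue et al. (2016) replace them with short Fourier expansions. Their theory rests on a weighted switching lemma: once most variables are fixed at random, a product of narrow factors is uniformly close to a shallow decision tree.

That lemma pays for the weights. Suppose each factor has $w$ variables and takes values in $[0,\eta]\cup\{1\}$, each variable stays free with probability $\delta$, and the precision is $\gamma$. The failure probability at depth $t$ is bounded by $O(\delta wu)^t$, where $u=\lceil\log_\eta\gamma\rceil+1$. For unweighted formulas, Håstad (1987) gives $O(\delta w)^t$. The extra factor $u$ diverges as the factors become weak. Is it necessary?

In this paper, we find the correct factor for all values of the parameters (Theorem 2). For $\eta\le 1/2$ and bounded depth, $u$ is necessary. For $t\ge u$ it can be replaced by a constant. With no gap at all, the correct factor has order

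$$1+\frac{1}{\gamma\,\min\{t,\ \ln(e+\gamma/(\delta w))\}}.$$

The logarithm appears because the worst model keeps slightly more than $t$ variables alive, and in exchange makes each factor weaker.

Other switching lemmas for real-valued functions are known. Raskhodnikova and Yaroslavtsev (2013) treat maxima of terms with bounded integer weights. Wang (2026) proves the bound $O(\delta d^2/\gamma)^t$ for bounded polynomials of degree $d$. Neither covers our models, whose degree and number of values are unbounded. In the Boolean setting, Mehta (2017) proves matching bounds for clipped decision trees. We know of no earlier lower bound showing that weights must cost more than Håstad's bound.

We also prove an unconditional lower bound for the algorithm (Theorem 3). For ferromagnets with couplings and fields bounded away from zero, a constant-factor estimate of $Z$ needs messages of size exponential in the treewidth, on every graph. These same models have a fully polynomial randomized approximation scheme (Jerrum and Sinclair, 1993).

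## 2. Preliminaries

### 2.1 Inference with Fourier Messages

A graphical model is a product $f(\mathbf x)=\prod_i f_i(\mathbf x)$ of nonnegative factors on $\{-1,1\}^n$. Its partition function is $Z=\sum_{\mathbf x}f(\mathbf x)$. Every function on the cube is a unique linear combination of the monomials $\prod_{i\in S}x_i$, and the weights are its Fourier coefficients. Summing out $x_i$ deletes the monomials that contain $x_i$ and doubles the others.

Variable Elimination (VE) computes $Z$ by multiplying messages and summing out variables. On a graph of treewidth $d$ it needs only messages on at most $d+1$ variables. Fourier VE stores each message as a list of coefficients, and discards some when the list grows too long.

Chandrasekaran et al. (2008) show that unbounded treewidth makes inference hard for worst-case factors, under complexity assumptions. Unconditional size bounds are known for exact compilation into structured circuits (Amarilli et al., 2020), for approximate compilation (de Colnet and Mengel, 2020), and for approximating an operator by few Pauli terms (Wang and Li, 2026). Those results concern the representation of a whole function or operator. Our bound concerns the single number $Z$, for models in which approximating it is easy.

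### 2.2 Decision Trees and Random Restrictions

A restriction $\rho$ fixes some variables and leaves the others free. A *$\delta$-random restriction* treats the variables independently, leaving each free with probability $\delta$ and otherwise giving it a uniform value.

Let $D_\gamma(g)$ be the least depth of a decision tree $h$ with real leaves such that $\|g-h\|_\infty\le\gamma$. Write $\operatorname{osc}(g)=\max g-\min g$. We use three immediate facts:

- $D_\gamma(g)\ge1$ if and only if $\operatorname{osc}(g)>2\gamma$.
- Fixing a variable never increases $D_\gamma$.
- Every variable has a value that lowers $D_\gamma$ by at most one.

## 3. Tight Bounds for Weighted Switching

We begin with the class of models and the known bound.

**Definition 1.** For $\eta\in[0,1]$, let $\mathcal C(w,\eta)$ consist of all finite products of factors, each of which depends on at most $w$ variables, takes values in $[0,\eta]\cup\{1\}$, and attains the value $1$. The total number of variables is arbitrary.

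For $\eta<1$ these are the contractive factors with gap $1-\eta$ of Xue et al. The case $\eta=1$ imposes no gap.

**Theorem 1 (Xue et al., 2016, Lemma 1).** *Let $f\in\mathcal C(w,\eta)$ with $0<\eta<1$, and let $u=\lceil\log_\eta\gamma\rceil+1$. For a $\delta$-random restriction $\rho$,*

$$\Pr[D_\gamma(f|_\rho)>t]\le\frac12\Big(\frac{8uw\delta}{1-\delta}\Big)^t.$$

Our proofs do not use this result. We ask: *what is the smallest quantity that can take the place of $u$?*

**Definition 2.** Let $w,t\ge1$ be integers, $\eta\in[0,1]$, $0<\gamma<1/2$ and $0<\delta\le1$. Put

$$L=\ln\Big(e+\frac{\gamma}{\delta w}\Big),\qquad k=\max\{1,t/L\},\qquad \tau=\gamma/k,$$

$$m=\max\{\tau,\ln(1/\eta)\},\qquad \ell=1+\ln\frac{\min\{m,1\}}{\tau},\qquad U=\frac{\ell}{m}.$$

For $\eta=0$ we take $m=\infty$ and $U=0$. Finally, put

$$B=\delta w\,(1+U/t).$$

Informally, $U$ measures how many factors can each move $f$ by $\tau$ at once. We will use $1\le k\le t$, $\ell\ge1$, and

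$$\min\{m,1\}=\tau e^{\ell-1},\qquad U\le 1/\tau\le t/\gamma,\qquad B\le 2\delta w/\gamma. \tag{1}$$

The bound on $U$ follows from $\ell\le e^{\ell-1}$.

**Theorem 2 (Main).** *There are absolute constants $c,C>0$ such that, for all parameters as in Definition 2 and a $\delta$-random restriction $\rho$,*

$$\big(c\min\{1,B\}\big)^t\ \le\ \sup_{f\in\mathcal C(w,\eta)}\Pr\big[D_\gamma(f|_\rho)\ge t\big]\ \le\ (CB)^t .$$

Section 5 evaluates $B$ in the main regimes.

### 3.1 Lower Bound from Soft Parity Checks

Take $N$ disjoint blocks of $w$ variables. Give each block a factor that equals $1$ when the product of its variables is $1$, and equals $q$ otherwise. Call the resulting model $f_{N,q}$. It lies in $\mathcal C(w,\eta)$ whenever $0\le q\le\eta$.

**Lemma 1.** *Let $g,r\ge1$ be integers, $s=t+r-1$ and $N=gs$. If $q^{N-s}(1-q^r)>2\gamma$, with the convention $0^0=1$, then*

$$\Pr[D_\gamma(f_{N,q}|_\rho)\ge t]\ge\big(\tfrac12\min\{1,\delta wg\}\big)^s.$$

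*Proof.* Split the blocks into $s$ groups of $g$. Independently, each group contains a free variable with probability $1-(1-\delta)^{wg}\ge\frac12\min\{1,\delta wg\}$.

Suppose they all do. Keep one free variable in each group and fix the rest. After changing signs of variables, we have a function of $s$ variables that equals $q^{v+j}$ when exactly $j$ of them are $-1$. Here $v\le N-s$ is a constant.

In a tree of depth less than $t$, the leaf reached by the all-ones input leaves at least $r$ variables unread. The oscillation at that leaf is at least $q^{N-s}(1-q^r)>2\gamma$. ∎

*Proof of the lower bound in Theorem 2.* If $U<40t$, take $g=r=1$ and any $q\le\eta$ with $q<1-2\gamma$. Since $B\le41\delta w$, Lemma 1 gives $(\min\{1,B\}/82)^t$.

Now suppose $U\ge40t$. Choose

$$q=e^{-10m}\le\eta,\qquad g=\lfloor U/(40t)\rfloor,\qquad r=\lceil k/\ell\rceil\le t.$$

Then $N\le2tg\le U/20$, so $q^{N-s}\ge e^{-\ell/2}$. Also $10mk/\ell=10k/U\le1$, so by (1),

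$$1-q^r\ge1-e^{-10mk/\ell}\ge 5mk/\ell\ge5\gamma e^{\ell-1}/\ell.$$

Hence $q^{N-s}(1-q^r)\ge5\gamma e^{\ell/2-1}/\ell\ge5\gamma/2$. Lemma 1 gives probability at least $b^{t+r-1}$, where

$$b=\tfrac12\min\{1,\delta wg\}\ge\min\{1,B\}/164,$$

because $g\ge U/(80t)\ge(1+U/t)/82$.

It remains to bound $b^{r-1}$ when $r>1$. In that case $k=t/L$ and $r-1<t/(L\ell)$. The definition of $L$ gives $\delta w\ge\gamma e^{-L}$. We apply (1) in two cases.

- If $m\le1$, then $U/t\ge1/(mt)=e^{1-\ell}/(\gamma L)$, so $B\ge e^{-2L-\ell}$.
- If $m>1$, then $\gamma\ge\tau=e^{1-\ell}$, so $B\ge\delta w\ge e^{-L-\ell}$.

In both cases $\ln(1/b)\le\ln164+2L+\ell\le9L\ell$. Thus $b^{r-1}\ge e^{-9t}$, and $c=e^{-9}/164$ suffices. ∎

### 3.2 A Matching Upper Bound

We define a potential $R(\rho)$ whose mean is at most $2$, and show that it is large whenever $D_\gamma(f|_\rho)\ge t$. We may assume $\delta\le1/2$, since otherwise the bound is trivial.

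The first step passes from $f$ to a random formula. This is the auxiliary-variable construction of Edwards and Sokal (1988), also used in MC-SAT (Poon and Domingos, 2006), applied at a higher temperature.

For each factor, and each assignment to its variables at which it is less than $1$, form the term $T$ that describes the assignment. Let $q_T\le\eta$ be the factor's value there. Then $f(\mathbf x)$ is the product of $q_T$ over the terms true at $\mathbf x$.

Put $\theta=1/\ell$. Let $F$ be the random DNF that includes each term independently with probability $1-q_T^\theta$. Then

$$\Pr[F(\mathbf x)=0]=f(\mathbf x)^\theta. \tag{2}$$

For a variable $x_i$ that is free under $\rho$, let $\phi_i(\rho)$ be the largest change in $f|_\rho$ caused by flipping $x_i$. For a fixed variable put $\phi_i(\rho)=0$. These numbers never increase when $\rho$ is extended, and $\operatorname{osc}(f|_\rho)\le\sum_i\phi_i(\rho)$. Put

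$$\sigma_i=\min\{1,\phi_i/\tau\},\qquad a=\frac1{6\max\{1,U\}}.$$

**Lemma 2.** *For every $\rho$ and $i$, $\ \Pr_F[F|_\rho\text{ depends on }x_i]\ge a\,\sigma_i(\rho)$.*

*Proof.* Assume $\sigma=\sigma_i(\rho)>0$. Choose completions $\mathbf x,\mathbf x'$ of $\rho$ that differ only at $i$ and satisfy $f(\mathbf x)-f(\mathbf x')\ge\sigma\tau$.

Let $e^{-\Delta}$ be the product of $q_T$ over the terms true at $\mathbf x'$ and false at $\mathbf x$. There is at least one such term, so $\Delta\ge\ln(1/\eta)$. Since $f(\mathbf x')\ge f(\mathbf x)e^{-\Delta}$, we have $f(\mathbf x)\min\{1,\Delta\}\ge\sigma\tau$. In particular $\Delta\ge\sigma\tau$. Therefore

$$\Pr[F(\mathbf x)=0,\,F(\mathbf x')=1]=f(\mathbf x)^\theta(1-e^{-\theta\Delta})\ \ge\ \Gamma(\Delta):=\frac12\Big(\frac{\sigma\tau}{\min\{1,\Delta\}}\Big)^{\theta}\min\{1,\theta\Delta\}.$$

The function $\Gamma$ is nondecreasing on $(0,\infty]$, because $\theta\le1$. By (1), $(\tau/\min\{m,1\})^\theta\ge1/e$.

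If $m\le1$, then $\Delta\ge\sigma m$ and $\Gamma(\sigma m)\ge\sigma/(2eU)$. If $m>1$, then $\Delta\ge m$ and $\Gamma(m)\ge\sigma/(2e\max\{1,U\})$. Both bounds are at least $a\sigma$. ∎

Fix an order on the terms.

**Definition 3.** A *probe* of $F$ at $\rho$ is a nonempty sequence $P=(\alpha_1,\dots,\alpha_p)$ of partial assignments with the following property. For each $j$, the first term of $F$ not falsified by $\rho\alpha_1\cdots\alpha_{j-1}$ exists and has a free variable, and $\alpha_j$ assigns exactly its free variables. Let $V(P)$ be the set of variables that $P$ assigns.

If $F|_\rho$ depends on $x_i$, then some probe assigns $x_i$. To see this, take a completion at which flipping $x_i$ changes $F$, and extend a probe according to it for as long as possible. At the end $F$ is constant, so $x_i$ has been assigned.

Put $y=1/(96\delta w)$. By recursion on the number of free variables, define

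$$R(\rho)=1+\mathbb E_F\sum_{P\text{ a probe of }F\text{ at }\rho}y^{|V(P)|}\sum_{\pi\in\{-1,1\}^{V(P)}}R(\rho\pi). \tag{3}$$

The values $\pi$ need not agree with those of the probe. This device comes from Håstad's (2014) multi-switching lemma; see also Impagliazzo et al. (2012).

**Lemma 3.** *For a $\delta$-random restriction with $\delta\le1/2$, $\ \mathbb E_\rho R(\rho)\le2$.*

The proof uses Razborov's (1995) encoding and is given in the supplementary materials. Now put $A=1/(1152B)$.

**Lemma 4.** *Let $I$ be a set of free variables of $\rho$ with $\sigma(I):=\sum_{i\in I}\sigma_i(\rho)>0$. There is a set $S$ of free variables that meets $I$ and satisfies*

$$R(\rho)\ge\frac{\sigma(I)}{t}\,A^{|S|}\,R(\rho\pi)\qquad\text{for every }\pi\in\{-1,1\}^S.$$

*Proof.* Let $\kappa=1/(6(1+U/t))$. Then $\kappa\le\min\{1,at\}$ and $A=\kappa y/2$. For every integer $s\ge1$ it follows that $y^s/s\ge(y/2)^s\ge A^s/(at)$.

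Among the sets of free variables that meet $I$, let $S$ minimize $A^{|S|}\max_\pi R(\rho\pi)$, and call the minimum $Q$. In (3), share the contribution of each probe equally among its variables. A variable of $I$ receives at least $Q/(at)$ from any probe that contains it. By Lemma 2, a probe containing $x_i$ exists with probability at least $a\sigma_i$. Summing over $I$ gives $R(\rho)\ge\sigma(I)Q/t$. ∎

We will apply Lemma 4 repeatedly, while an adversary keeps the decision tree depth large. Wang (2026), following Fefferman and Kimmel (2018), also plays a sampler against such an adversary. To match the lower bound we need two further steps. We exhaust the variables in order of their influence, and we continue past depth $t$ when only weak variables remain.

*Proof of the upper bound in Theorem 2.* Take $C=1152\cdot2400^3$. We may assume $CB\le1$, that is, $A\ge2400^3$. By (1), $e^L\le e+2/B\le2400A\le A^{4/3}$. Since $L\le e^{L/2}$,

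$$A/L\ge e^{L/4}. \tag{4}$$

Suppose $D_\gamma(f|_\rho)\ge t$. We claim that $R(\rho)\ge(e^{-8}A)^t$.

A *step* applies Lemma 4 and then fixes the variables of $S$ one at a time. Each of the first $t-1$ variables fixed overall receives a value that lowers $D_\gamma$ by at most one. Let $\rho'$ be the restriction after exactly these $t-1$ variables, so that $\operatorname{osc}(f|_{\rho'})>2\gamma$. Let $\mathbf x^+$ and $\mathbf x^-$ maximize and minimize $f$ among the completions of $\rho'$. Every later variable receives its value in $\mathbf x^+$.

*First phase.* We take steps while fewer than $t$ variables have been fixed. At the start of such a step the restricted function is not constant. Let $H_j=\{i:\phi_i>2^{-j}\tau\}$. The *level* of the step is the least $j\ge0$ with $H_j\ne\emptyset$. We use $I=H_j$, so that $\sigma(I)\ge2^{-j}|H_j|$.

Levels never decrease. Within one level $|H_j|$ strictly decreases, because $S$ meets $H_j$. Let $J$ be the level of the last step, and let $n_j$ be the number of steps at level $j$. There are at most $t$ steps, so the product of the factors $\sigma(I)/t$ is at least

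$$2^{-Jt}\prod_{j=0}^{J}\frac{n_j!}{t^{n_j}}\ \ge\ 2^{-Jt}e^{-(J+1)t}\ \ge\ e^{-(2J+1)t}. \tag{5}$$

If $J=0$, the claim follows, since $R\ge1$ everywhere.

*Second phase.* Suppose $J\ge1$. At the start of the last step of the first phase, every $\phi_i$ was at most $2^{1-J}\tau$. The same therefore holds at $\rho'$ and afterwards.

Let $d$ count the variables fixed after $\rho'$, and suppose $d\le k2^{J-1}$. Overwriting these variables in $\mathbf x^-$ raises $f$ by at most $d\,2^{1-J}\tau\le\gamma$, while $\mathbf x^+$ is still a completion. So the current oscillation exceeds $\gamma$, and

$$\sum_i\sigma_i=\sum_i\phi_i/\tau>k\ge t/L.$$

As long as $d\le k2^{J-1}$, we take a step in which $I$ contains all free variables. Its factor $\sigma(I)/t$ is at least $1/L$.

Let $s=t-1+d$ be the total number of variables fixed at the end. The second phase has at most $s-t$ steps, and $s-t\ge k(2^{J-1}-1)$. Using (4), (5) and $kL\ge t$, we obtain

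$$R(\rho)\ge e^{-(2J+1)t}A^t(A/L)^{s-t}\ge A^t\exp\Big(t\Big[\frac{2^{J-1}-1}{4}-2J-1\Big]\Big).$$

Over integers $J\ge1$ the bracket has minimum $-29/4$. This proves the claim.

Lemma 3 and Markov's inequality now give $\Pr[D_\gamma(f|_\rho)\ge t]\le2(e^8/A)^t\le(CB)^t$. ∎

The argument also gives a tight multi-switching lemma in which the number of formulas does not appear. Write $B_1$ for the value of $B$ at $\eta=1$.

**Corollary 1.** *Take any distribution over DNFs of width $w$. Except with probability $(CB_1)^t$ over $\rho$, there is a single tree of depth less than $t$ such that, at every leaf, the formulas that remain nonconstant have total probability at most $2\gamma$. For some distribution the failure probability is at least $(c\min\{1,B_1\})^t$.*

*Proof.* Repeat the proof of the upper bound with three replacements. The oscillation becomes $\omega(\rho)=\Pr_F[F|_\rho\text{ is nonconstant}]$. The depth $D_\gamma$ becomes the least depth that achieves $\omega\le2\gamma$ at every leaf. The number $\phi_i$ becomes $\Pr_F[F|_\rho\text{ depends on }x_i]$.

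Lemma 2 is immediate, since $a\le\tau$. As before, $\phi_i$ never increases and $\omega\le\sum_i\phi_i$. Fixing variables to any values lowers $\omega$ by at most the sum of their $\phi_i$, which is what the second phase needs.

For the lower bound, apply (2) with $\theta=1$ to the example of Section 3.1, and note that $\operatorname{osc}(f|_\rho)\le\omega(\rho)$. ∎

The lower bound of Theorem 2 concerns uniform approximation. It does not transfer to Fourier tails, which are convex in $f$ and so, by (2) with $\theta=1$, no worse than those of CNFs.

## 4. Limits of Variable Elimination in the Fourier Domain

We now turn to the algorithm. Xue et al. keep either the coefficients of lowest degree or those of largest magnitude. We allow any rule and any order.

**Definition 4.** A *run of size $M\ge2$* starts with the factors as its messages. It may multiply two messages, sum a variable out of a message if no other message contains it, or discard any coefficients of a message. Each operand of a multiplication has at most $M$ nonzero coefficients. The run ends with a single number $\hat Z$ after every variable has been summed out. Its choices may depend arbitrarily on the model.

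Up to a constant factor, the ferromagnetic Ising model on $G=(V,E)$ with positive fields is

$$f(\mathbf x)=\prod_{uv\in E}(1+\lambda_{uv}x_ux_v)\prod_{v\in V}(1+\mu_vx_v),\qquad 0<\lambda_{uv},\mu_v<1. \tag{6}$$

Here $\lambda_{uv}$ and $\mu_v$ are the hyperbolic tangents of the couplings and fields. After rescaling, all factors are contractive and have width at most $2$.

Fix $0<\xi\le1$ such that $\xi\le\lambda_{uv}\mu_u\mu_v$ for every edge. Let $\operatorname{del}_d(G)$ be the least number of vertices whose deletion leaves treewidth at most $d$.

**Theorem 3.** *Let $K=\lceil4\ln M/\ln(1+\xi)\rceil$. On every graph $G$, every run of size $M$ on the model (6) satisfies*

$$\ln(Z/\hat Z)\ \ge\ \tfrac14\ln(1+\xi)\cdot\operatorname{del}_{2K}(G).$$

*If $G$ has maximum degree $d_{\max}$, then some run of size $M$ satisfies*

$$\ln(Z/\hat Z)\ \le\ d_{\max}\ln2\cdot\operatorname{del}_{\lfloor\log_2M\rfloor-1}(G).$$

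*Proof.* We first write $\hat Z/Z$ as a probability. Summing out a variable discards coefficients and multiplies by $2$. So, apart from an overall factor $2^n$, a run is a binary tree of multiplications whose leaves are the factors. Each node $\nu$ passes on a list $\mathcal K_\nu$ of at most $M$ monomials, and the root keeps at most the constant monomial.

Expand (6) by choosing one summand from each factor. The product is constant exactly when we choose the nonconstant summands of an edge set $Y$ and of the vertices that have odd degree in $Y$. Such a choice has weight

$$\operatorname{wt}(Y)=\prod_{e\in Y}\lambda_e\prod_{v\text{ odd in }Y}\mu_v.$$

This is the subgraph expansion used by Jerrum and Sinclair (1993). Draw $Y$ with probability proportional to its weight. By distributivity,

$$\hat Z/Z=\Pr[\text{at every node }\nu,\text{ the partial monomial lies in }\mathcal K_\nu]. \tag{7}$$

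Adding an edge $uv$ to $Y$ multiplies the weight by $\lambda_{uv}\mu_u^{\pm1}\mu_v^{\pm1}\in[\xi,1/\xi]$. Thus, given the states of any other edges, each state of an edge has probability at most $1/(1+\xi)$.

Next we extract a set of vertices from the run. Let $E_\nu$ be the set of edges whose factors lie in the subtree of $\nu$. Let $\partial\nu$ be the set of vertices that meet both $E_\nu$ and $E\setminus E_\nu$. Start with $X=\emptyset$ and visit the nodes in any order. Whenever $|\partial\nu\setminus X|\ge K$, mark $\nu$, assign the vertices of $\partial\nu\setminus X$ to it, and add them to $X$. At the end, at most $|X|/K$ nodes are marked, and $|\partial\nu\setminus X|<K$ for every $\nu$.

We now use the standard passage from branch decompositions to tree decompositions (Robertson and Seymour, 1991). Give an internal node with children $\nu_1,\nu_2$ the bag $(\partial\nu_1\cup\partial\nu_2)\setminus X$. Give the leaf of an edge its endpoints outside $X$, and give the other leaves empty bags. The bags containing a vertex $v\notin X$ form the subtree that spans the leaves of the edges at $v$. After adding bags for isolated vertices, we have a tree decomposition of $G-X$ of width at most $2K$. Hence $|X|\ge\operatorname{del}_{2K}(G)$.

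For a vertex $v\in X$ assigned to $\nu$, let $z_v\in\{0,1\}$ record whether $x_v$ occurs in the partial monomial at $\nu$. The event in (7) allows at most $M^{|X|/K}$ values of the vector $z$.

If the field factor of $v$ is outside the subtree of $\nu$, then $z_v$ is the parity of $Y$ on the edges at $v$ inside $E_\nu$. Otherwise it is the parity of $Y$ on the edges at $v$ outside $E_\nu$, because the total exponent of $x_v$ is even. Both edge sets are nonempty. So $z=\Lambda Y$ over $\mathbb F_2$, where $\Lambda$ has no zero row and at most two ones in each column.

A column basis of $\Lambda$ must meet every row, so it has at least $|X|/2$ columns. Once the edges outside the basis are fixed, a value of $z$ determines the edges inside it. By the chain rule, each value of $z$ has probability at most $(1+\xi)^{-|X|/2}$. Therefore

$$\hat Z/Z\le M^{|X|/K}(1+\xi)^{-|X|/2}\le(1+\xi)^{-|X|/4}, \tag{8}$$

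which proves the lower bound.

For the upper bound, take a smallest set $X'$ such that $G-X'$ has treewidth at most $\lfloor\log_2M\rfloor-1$. Discard the nonconstant coefficient of every edge at $X'$, and eliminate exactly. Every message has at most $M$ coefficients. Each of the at most $d_{\max}|X'|$ altered factors was at most $2$ and has become $1$. Hence $Z\le2^{d_{\max}|X'|}\hat Z$. ∎

## 5. Examples

### 5.1 The Cost of Weights

Table 1 evaluates the factor $1+U/t$ that multiplies $\delta w$ in Theorem 2.

| Regime | Factor in Theorem 1 | Correct order |
|---|---|---|
| $0<\eta\le1/2$, bounded $t$ | $u$ | $u$ |
| $0<\eta<1$, $t\ge u$ | $u$ | $1$ |
| $\ln(1/\eta)\le\tau$, including $\eta=1$ | $u$, unbounded as $\eta\to1$ | $1+1/(\gamma\min\{t,L\})$ |

*Table 1. The cost of weights in the switching lemma.*

In the first row, $m=\ln(1/\eta)$ and $\ell=\Theta(\ln(1/\gamma))$. In the third, $U=1/\tau$.

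For the second row, put $\beta=\ln(1/\eta)$. If $\beta>\tau$, then $U\le(1+\ln(\beta t)+\ln(1/\gamma))/\beta\le t+u$. Otherwise $U\le1/\beta\le u/\ln2$. In both cases $U\le2t$.

### 5.2 Fourier Messages on Ferromagnets

The following consequences apply to the model (6). They use $\ln(1+\xi)\ge\xi\ln2$, which gives $K\le4\xi^{-1}\log_2M+1$.

**Arbitrary graphs.** We have $\operatorname{del}_{2K}(G)\ge\operatorname{tw}(G)-2K$. If $\hat Z\ge Z/2$, then Theorem 3 gives $\operatorname{tw}(G)\le2K+4/\xi$. Hence

$$M\ge2^{\xi\operatorname{tw}(G)/14}.$$

**Grids.** Let $G$ be the square grid with $n$ vertices. Deleting every $(d+1)$-st row and column shows that $\operatorname{del}_d(G)\le2n/(d+1)$. A $2d\times2d$ subgrid has treewidth $2d$, so it must lose at least $d$ vertices. Packing such subgrids gives $\operatorname{del}_d(G)\ge n/(16d)$ for $1\le d\le\sqrt n/2$. For fixed $\xi$ and $K\le\sqrt n/4$, the best error over all orders and truncation rules is therefore

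$$\ln(Z/\hat Z)=\Theta(n/\log M).$$

**Comparison with tables.** Given any run, clamp the set $X$ from the proof of Theorem 3 to $+1$. The marginal of $f$ on $X$ has nonnegative Fourier coefficients, so it is largest at this assignment. Clamping thus loses at most $|X|\ln2$ in $\ln Z$, which by (8) is at most $4/\xi$ times the error of the run. Ordinary VE solves the clamped model with tables of size $2^{2K+1}=M^{O(1/\xi)}$. For fixed $\xi$, tables of polynomially related size therefore match any run up to a constant factor in the error.

## 6. Conclusion

We have determined the failure probability in the weighted switching lemma up to an absolute constant in the base, for every gap. We have also shown that, on ferromagnets with couplings and fields bounded away from zero, no elimination order or truncation rule frees Fourier VE from an exponential dependence on treewidth.

The second result uses positivity of the Fourier coefficients. It does not cover couplings of mixed sign, as in the Ising experiments of Xue et al. Nor does it cover algorithms that change the basis or refit the coefficients they keep. We leave those cases open.

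## Supplementary Materials

### Proof of Lemma 3

We use Razborov's encoding in its weighted form, as presented by Thapen (2022).

Let $F_1,F_2,\dots$ be independent copies of $F$. A *chain* at $\rho$ is a possibly empty sequence $(P_1,\pi_1,\dots,P_h,\pi_h)$ in which $P_j$ is a probe of $F_j$ at $\rho\pi_1\cdots\pi_{j-1}$ and $\pi_j$ is an assignment to $V(P_j)$. The sets $V(P_j)$ are disjoint. The *size* of the chain is $s=\sum_j|V(P_j)|$. Unfolding (3) gives

$$R(\rho)=\mathbb E_{F_1,F_2,\dots}\sum_{\text{chains at }\rho}y^{s}.$$

Fix the formulas. We encode a restriction $\rho$, together with a chain of size $s\ge1$, by a restriction $\rho^*$ and an advice string.

Each of the $s$ variables was assigned as a free variable of one selected term. Let $\rho^*$ extend $\rho$ by giving each of them the value that agrees with that term. For each variable in order, the advice records:

1. its position in the term;
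2. its value in the probe;
3. its value in $\pi_j$;
4. whether it ends the probe, ends only the current term, or ends neither.

There are at most $(12w)^s$ advice strings.

The decoder starts from $\rho^*$ and recovers the selected terms in order. It maintains a working restriction with the following invariant. Variables of completed probes have their $\pi$-values. Variables of completed terms in the current probe have their probe values. All other variables are as in $\rho^*$.

The working restriction extends the restriction under which the next term was selected. It therefore falsifies every earlier term of the current formula. It also satisfies the selected term. So the decoder finds that term as the first satisfied term of the current formula.

The advice then identifies the variables assigned in this term, and the decoder gives them their probe values. If the probe has ended, the decoder gives all of its variables their $\pi$-values and moves to the next formula. This preserves the invariant. At the end the decoder knows the whole chain, and it recovers $\rho$ by freeing the $s$ variables. The encoding is thus injective.

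Since $\rho^*$ fixes $s$ more variables than $\rho$,

$$\Pr[\rho]=\Big(\frac{2\delta}{1-\delta}\Big)^s\Pr[\rho^*]\le(4\delta)^s\Pr[\rho^*].$$

Summing over $\rho^*$ and the advice shows that the expected number of chains of size $s$ is at most $(48\delta w)^s$. This holds for every choice of the formulas, and also for $s=0$. Hence

$$\mathbb E_\rho R(\rho)\le\sum_{s\ge0}(48\delta wy)^s=\sum_{s\ge0}2^{-s}=2.\qquad∎$$
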